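# Optimal Regret for Distribution-free Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual dynamic pricing, a seller quotes a price to each arriving customer and learns only whether it was accepted. We study valuations that are linear in $d$ covariates, up to a noise with unknown law. Luo, Sun and Liu (2021) assumed a Lipschitz noise distribution and a revenue that falls at most quadratically around the optimal price. They bounded the regret by $\tilde O(T^{2/3})$ plus an estimation term of unknown order, and conjectured that $T^{2/3}$ is close to optimal. We show that the optimal exponent under their assumptions is $3/5$. The quadratic condition alone gives regret $\tilde O(d^{2/5}T^{3/5})$, with adversarial covariates, unbounded noise and no estimation term. If both of their assumptions hold and the optimal revenue is bounded away from zero, the minimax regret is $T^{3/5}+\min\{\sqrt{dT},T^{3/4}\}$, up to logarithms, for all $d$ and $T$. Our policies never estimate the linear parameter. They forecast revenue and test the forecasts against one-sided envelopes of the revenue curve.

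## 1 Introduction

A seller who observes customer and product features can tailor its prices to them, but it must learn demand from the same sales that it is trying to optimize. In the linear valuation model, a customer with covariate $x\in\mathbb R^d$ buys when the price is at most $x^\top\theta_0+z$. Neither $\theta_0$ nor the distribution function $F$ of the noise $z$ is known.

Luo, Sun and Liu (2021) proposed the DIP policy for this problem. Their main theorem assumes that $F$ is Lipschitz and that a pricing error of size $u$ costs at most $Cu^2$. It bounds the expected regret over $T$ periods by
$$
\tilde O(T^{2/3})+O\Big(\sum_k T_k\,\mathbb E\|\hat\theta_{k-1}-\theta_0\|_1\Big),
$$
where $T_k$ is the planned length of episode $k$ and $\hat\theta_{k-1}$ is the estimate used in it. No rate is proved for the second term. Luo, Sun and Liu (2022) obtained $\tilde O(T^{2/3})$ for stochastic covariates and proved a lower bound with exponent $3/5$. To our knowledge this gap has remained open. The later upper bounds with exponent $3/5$ need $F$ to be twice smooth over the whole price range.

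The obstacle is one of precision. Regret $T^{3/5}$ requires comparing revenues to accuracy $T^{-2/5}$, whereas $T^{3/5}$ random prices estimate $x^\top\theta_0$ only to accuracy $T^{-3/10}$. Global smoothness allows this error to be corrected to first order. Under the quadratic condition, $F$ may be rough even at nearly optimal prices.

We rely instead on the convexity of the optimal revenue as a function of $x^\top\theta_0$, which holds for every $F$. Convexity supplies simple upper bounds on the revenue of every price. The quadratic condition supplies simple lower bounds near optimal prices. These one-sided bounds are enough to prove three results.

1. The quadratic condition alone gives regret $O(d^{2/5}T^{3/5}\log^2T)$ (Theorem 1). This improves the exponent of DIP, removes its estimation term and drops its Lipschitz assumption.
2. With Lipschitz noise and optimal revenue bounded away from zero, the regret is $\tilde O(T^{3/5}+\min\{\sqrt{dT},T^{3/4}\})$ (Theorem 2).
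3. The second bound is optimal in both $d$ and $T$, up to logarithms (Theorem 3).

These are statistical results. The policies enumerate finite nets and are not computationally practical.

### 1.1 Related Work

**Non-contextual dynamic pricing.** Kleinberg and Leighton (2003) found the exponent $2/3$ for unrestricted demand. Wang, Chen and Simchi-Levi (2021) found $3/5$ for twice smooth, possibly multimodal revenue. Our lower bound perturbs a flat revenue curve, as is usual in this literature.

**Contextual dynamic pricing.** Xu and Wang (2022) obtained $\tilde O(T^{3/4})$ without smoothness. For bounded valuations, $\tilde O(T^{2/3})$ was reached by Tullii et al. (2024) with Lipschitz noise and adversarial covariates, and by Xu and Wang (2026) with arbitrary noise and stochastic covariates.

Faster rates have used global smoothness. Wang and Chen (2025) obtained $\tilde O(T^{3/5})$ for twice smooth noise, strongly unimodal revenue and i.i.d. covariates. Fan et al. (2026) treat arbitrary covariates under smoothness and strong unimodality, with a separate square-root term for the linear parameter. Chai et al. (2026) exploit smoothness and feature diversity.

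The closest result is that of Gong et al. (2026). For fixed $d$, bounded valuations and $\beta$-Hölder demand, they obtain $\tilde O(T^{(\beta+1)/(2\beta+1)})$ with arbitrary covariates and no shape restriction. The assumptions of Luo, Sun and Liu guarantee only $\beta=1$, where this rate is $T^{2/3}$. Conversely, for binary feedback, their conditions with $\beta=2$ imply those of Theorem 2. We therefore reach $T^{3/5}$ on a strictly larger class and determine the dependence on $d$. We do not treat $\beta>2$ or nonbinary demand.

**Bandit algorithms and forecasting.** Our forecaster is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005). Sampling actions according to forecast gaps goes back to Abe and Long (1999) and Foster and Rakhlin (2020). The second policy uses Tsallis-INF and its self-bounding analysis (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). It splits bins after a fixed number of visits, as in Slivkins (2014). Fan et al. (2026) also run a learner in each bin of a scalar summary, which in their case estimates $x^\top\theta_0$. The convexity we use is the dual form of ironing (Myerson, 1981). Our contributions are the envelope tests, the convexity argument that bounds their total cost, and the contraction argument of Section 3.3.

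### 1.2 Notation and Paper Organization

Write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, and let $[a]_0^1$ be the projection of $a$ onto $[0,1]$. The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on $W$ and on the constants in the assumptions in force. The symbol $\tilde O$ also hides logarithms. Throughout, $T\ge2$.

Section 2 describes the model and the policies. Section 3 states the theorems and reduces the upper bounds to four propositions. Section 4 concludes. The Appendix contains all remaining proofs.

## 2 Methodology

### 2.1 Problem Setting

In period $t$ the seller sees $x_t\in\mathcal X\subseteq[-1,1]^d$. The covariate may be chosen by an adversary who knows $\theta_0$, $F$ and the past. Let $\mathcal F_t$ contain the past and $x_t$, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The seller posts $p_t\in[0,p_{\max}]$, sees whether a sale occurs, and earns
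$$Z_t=p_t\mathbf 1\{x_t^\top\theta_0+z_t\ge p_t\}.$$
Here $z_t\sim F$ is independent of $\mathcal F_t$ and $p_t$. Define
$$
S(w)=\mathbb P(z_t\ge w),\qquad f_q(p)=pS(p-q),\qquad \mathcal Q=\{x^\top\theta_0:x\in\mathcal X\}.
$$

We keep the two standing conditions of Luo, Sun and Liu (2021). First, $\|\theta_0\|_1\le W$ for a known $W$. Second, for each $q\in\mathcal Q$, the supremum of $f_q$ over all positive prices is attained at some $p^*(q)\in(0,p_{\max}]$. We choose the unit of money so that $p_{\max}=1$, and take $W\geq1$.

For every real $q$, the optimal revenue is
$$
V(q)=\sup_{p\ge0}f_q(p)=\max\Big\{0,\ \sup_{w\in\mathbb R}\,(w+q)S(w)\Big\}.
$$
This is a supremum of affine functions with slopes in $[0,1]$, and it is at most $1$ on $\mathcal Q$. Hence $V$ is finite, convex, nondecreasing and $1$-Lipschitz. The same formula gives
$$
(p+q'-q)\,S(p-q)\le V(q')\qquad\text{for all real }p,q,q'. \tag{1}
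$$
For $q\in\mathcal Q$, the sale probability $s^*(q)=S(p^*(q)-q)$ is a subgradient of $V$ at $q$, and $s^*(q)\ge V(q)$. Let $\nu$ be the measure $V''$. Its total mass is at most $1$, and subgradients at points of $[q_1,q_2]$ differ by at most $\nu([q_1,q_2])$.

Put $q_t=x_t^\top\theta_0$, $f_t=f_{q_t}$ and $V_t=V(q_t)$. The regret is $R_T=\sum_{t=1}^T(V_t-f_t(p_t))$. We take $T$ as known. Restarting on episodes of doubling length removes this requirement at a constant factor.

### 2.2 Envelope Pricing Algorithms

Both policies consist of an Outer Algorithm that sets prices and a common Inner Algorithm that forecasts revenue. For a power of two $K\ge4$, let
$$h=1/K,\qquad \epsilon=h^2,\qquad \mathcal P=\{0,h,2h,\dots,1\}.$$

#### 2.2.1 Inner Algorithm

A *rule* maps $x_1,\dots,x_t$ to a function from prices to $[0,1]$. The forecaster is given a finite family $\mathcal L$ of candidate lower bounds on $f_t$ and a finite family $\mathcal U$ of candidate upper bounds. Each rule bets against the forecasts that violate it.

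> **Algorithm 1 (Inner Algorithm).**
>
> 1. Create one bettor with wealth $1/(4|\mathcal L|)$ for each $\ell\in\mathcal L$, one with wealth $1/(4|\mathcal U|)$ for each $u\in\mathcal U$, and two bettors $\pm$ with wealth $1/4$ each.
> 2. In period $t$, the stakes at price $p$ against a forecast $m\in[0,1]$ are
> $$b_\ell=\frac{(\ell_t(p)-m)_+}{4\ell_t(p)},\qquad b_u=-\frac{(m-u_t(p))_+}{2},\qquad b_\pm=\pm\frac1{2\sqrt T},$$
> with $0/0=0$. Let $\bar b(m)$ be the wealth-weighted sum of the stakes. It is continuous in $m$.
> 3. Set $m_t(p)=0$ if $\bar b(0)\le0$. Otherwise set $m_t(p)=1$ if $\bar b(1)\ge0$. In the remaining case let $m_t(p)$ be the smallest zero of $\bar b$.
> 4. After $p_t$ is posted, multiply each wealth by $1+b\,(Z_t-m_t(p_t))$, where $b$ is that bettor's stake at $p_t$ against $m_t(p_t)$.

#### 2.2.2 Outer Algorithm A

Let $K$ be the smallest power of two that is at least $4\max\{1,T/d\}^{1/5}$. Let $\Theta$ be an $\epsilon$-net, in the $\ell_1$ norm, of $\{\|\theta\|_1\le W\}$ with $|\Theta|\le(3W/\epsilon)^d$. Let $\mathcal Z=\epsilon\mathbb Z\cap[-W-4,W+4]$. The families $\mathcal L$ and $\mathcal U$ consist of all rules
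$$
\ell_t(p)=\big[\alpha+\beta(x_t^\top\theta-\tau_1)\big]_0^1\ \mathbf 1\{p=p_0,\ \tau_1\le x_t^\top\theta\le\tau_2\}, \tag{2}
$$
$$
u_t(p)=p\,\min\Big\{1,\ \frac{\alpha^+}{(p+\tau^+-x_t^\top\theta)_+},\ \frac{\alpha^-}{(p+\tau^--x_t^\top\theta)_+}\Big\}. \tag{3}
$$
Here $\theta\in\Theta$, $p_0\in\mathcal P$, the other parameters lie in $\mathcal Z$, and $\alpha^\pm>0$. A fraction in (3) with zero denominator is $+\infty$. Both families have log-cardinality $O(d\log K)$.

> **Algorithm 2 (Layered policy).** In each period:
>
> 1. Obtain $m_t(p)$ for all $p\in\mathcal P$ from Algorithm 1, and let $M_t=\max_{p\in\mathcal P} m_t(p)$.
> 2. Draw a layer $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$. Each $\delta>\epsilon$ has probability $\epsilon/(2\delta)$. The layer $\epsilon$ has the remaining probability, which exceeds $1/2$.
> 3. Post a uniformly random price from $N_t(\delta)=\{p\in\mathcal P:m_t(p)\ge M_t-\delta\}$.

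#### 2.2.3 Outer Algorithm B

The second policy compresses the covariate into a single revenue forecast. Its rules are built from predictors of $q_t$.

**Lemma 1.** *For $\eta\in(0,1]$ there is a family $\mathcal H$ of maps from covariate histories to $[-W,W]$, depending only on $d,T,W,\eta$, with*
$$\log|\mathcal H|\lesssim\min\{d,\ \eta^{-2}\log(2d)\}\log(T/\eta)$$
*and the following property. There is an adapted sequence $(\hat q_t)$ with $|\hat q_t-q_t|\le\eta$ for all $t\le T$ which, on each sample path, is the output of some member of $\mathcal H$.*

Take $\eta=1/T$ if $d\le\sqrt T$, and $\eta=T^{-1/4}$ otherwise. Let $K$ be the smallest power of two that is at least $4T^{1/5}$.

By Bronshtein (1976), the convex $1$-Lipschitz functions from $[-W,W]$ to $[0,2W+1]$ have a sup-norm $\epsilon$-net $\mathcal G$ with $\log|\mathcal G|\lesssim\epsilon^{-1/2}=K$. Let $\mathcal L$ be empty, and let $\mathcal U$ consist of the rules
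$$
u_t(p)=\min\{1,\ g(\hat q_t)+\epsilon+\eta\},\qquad g\in\mathcal G,\ \hat q\in\mathcal H. \tag{4}
$$
No stake depends on the price, so Algorithm 1 returns one number $m_t$.

A *bin* is a dyadic subinterval of $[0,1]$, open on the right unless it ends at $1$. A bin of length $a$ is *full* once $K^3/a$ periods have been assigned to it. Each bin $J$ keeps a vector $\hat L_J\in\mathbb R^{\mathcal P}$, initially zero.

> **Algorithm 3 (Binned policy).** In each period:
>
> 1. Obtain $m_t$ from Algorithm 1. Assign the period to the longest bin $J_t$ that contains $m_t$ and is not full. Let $n_t$ count the periods assigned to $J_t$, including this one.
> 2. Draw $p_t$ from the distribution $P_t$ on $\mathcal P$ that minimizes $\langle P,\hat L_{J_t}\rangle-2\sqrt{n_t}\sum_p\sqrt{P(p)}$.
> 3. Add $(1-Z_t)/P_t(p_t)$ to coordinate $p_t$ of $\hat L_{J_t}$.

**Remark 1.** After prices are normalized, both policies need only $d$, $T$ and $W$. For fixed $W$, Algorithm 2 takes $T^{O(d)}$ arithmetic operations. The net used by Algorithm 3 is also exponential in $T^{1/5}$.

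## 3 Theory

The first two assumptions are those of Luo, Sun and Liu (2021).

**Assumption 1.** $F$ is $L$-Lipschitz.

**Assumption 2.** For some $C\ge1$, we have $V(q)-f_q(p)\le C(p^*(q)-p)^2$ for all $q\in\mathcal Q$ and $p\in[0,1]$.

Assumption 2 holds, for example, if $F''$ is bounded within a fixed distance of the points $p^*(q)-q$, however rough $F$ is elsewhere. Our first theorem needs nothing more.

**Theorem 1.** *Under Assumption 2, Algorithm 2 satisfies*
$$\mathbb E(R_T)\lesssim d^{2/5}T^{3/5}\log^2T,$$
*with a constant that depends only on $C$ and $W$.*

The sharp dependence on $d$ uses one further condition.

**Assumption 3.** For some $\kappa>0$, we have $V(q)\ge\kappa$ for all $q\in\mathcal Q$.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 3 satisfies*
$$\mathbb E(R_T)\lesssim T^{3/5}\log^2T+\min\{\sqrt{dT},\,T^{3/4}\}\log(dT),$$
*with a constant that depends only on $L$, $C$, $\kappa$ and $W$.*

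**Theorem 3.** *There are absolute constants $L,C,\kappa,c_*>0$ with the following property. For every $d$, $T$ and policy, some instance with $W=1$ satisfies Assumptions 1–3 and has*
$$\mathbb E(R_T)\ge c_*\big(T^{3/5}+\min\{\sqrt{dT},\,T^{3/4}\}\big).$$

**Remark 2.** Assumption 3 holds with $\kappa=V(-W)$ when the noise is unbounded above, as for Gaussian or Cauchy mixtures. It also holds when $\mathcal X$ is closed and every covariate admits a positive revenue. If valuations are nonnegative, Assumption 1 implies it with $\kappa=1/(4L)$, because then $f_q(p)\ge p(1-Lp)$.

**Remark 3.** The exponent $3/5$ in Theorem 3 is due to Luo, Sun and Liu (2022), and we reprove it for completeness. Theorems 2 and 3 show that the dimension costs at most logarithmic factors as long as $d\le T^{1/5}$.

### 3.1 Forecast Bounds and Revenue Geometry

Three lemmas are shared by the two upper bounds. The first says that the forecasts are right on average and rarely violate a valid envelope.

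**Lemma 2.** *Whatever policy sets the prices, Algorithm 1 has the following properties.*

*(i) $\big|\mathbb E\sum_t(f_t(p_t)-m_t(p_t))\big|\le4\sqrt T$.*

*(ii) If $\ell\in\mathcal L$ satisfies $\ell_t\le f_t$ for all $t$, then*
$$\mathbb E\sum_t\frac{(\ell_t(p_t)-m_t(p_t))_+^2}{V_t}\le16\log(4|\mathcal L|).$$

*(iii) Let $(u_t)$ be adapted, with $u_t\ge f_t$ for all $t$. If on each sample path it is the output of some rule in $\mathcal U$, then*
$$\mathbb E\sum_t(m_t(p_t)-u_t(p_t))_+^2\le4\log(4|\mathcal U|).$$

The second lemma provides lower envelopes. For $q'\in\mathcal Q$, let $\tilde p(q')$ be the largest price in $\mathcal P$ that is at most $(p^*(q')-h)_+$. Small markdowns of this kind also appear in Xu and Wang (2022, 2026).

**Lemma 3.** *Under Assumption 2, for $q'\in\mathcal Q$ and every real $\xi\ge-h$,*
$$f_{q'+\xi}(\tilde p(q'))\ge V(q')+s^*(q')\xi_+-\xi_--4C\xi_+^2-16C\epsilon.$$

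The third says that nearly optimal prices can be widely spread only where $V$ bends. This is useful because the total bending is at most $1$.

**Lemma 4.** *Let $q\in\mathcal Q$, $a\in(0,1]$, $q^-\le q-a$, $q^+\ge q+a$ and $\gamma\ge0$. Suppose that $p,s\in[0,1]$ satisfy*
$$ps\ge V(q)-\gamma\qquad\text{and}\qquad(p+q^\pm-q)s\le V(q^\pm)+\gamma\ \text{ for both signs}.$$
*Then $V(q)\,|p-p^*(q)|\le\nu([q^-,q^+])+3\gamma/a$.*

### 3.2 Proof Outline for Theorem 1

The main step is to show that the largest forecast is not far below the optimal revenue.

**Proposition 1.** *Under Assumption 2, Algorithm 2 satisfies $\mathbb E\sum_t(V_t-M_t)\lesssim\epsilon T+dK^3\log^2K$.*

The idea is that if $M_t$ is too low, some good price is forecast below a valid lower envelope. If that price shares its layer with few others, it is posted often and the lower envelope gains wealth. If it shares its layer with more prices than Lemma 4 allows, many of them are forecast above a valid upper envelope, which then gains wealth. Lemma 2 limits both gains.

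**Combination.** We may assume $d\le T$, since $R_T\le T$. Write
$$V_t-f_t(p_t)=(V_t-M_t)+(M_t-m_t(p_t))+(m_t(p_t)-f_t(p_t)).$$
The layer probabilities give $\mathbb E_t(M_t-m_t(p_t))\le\epsilon(1+\log_2K)$. Proposition 1 and Lemma 2(i) therefore give
$$\mathbb E(R_T)\lesssim TK^{-2}\log K+dK^3\log^2K+\sqrt T.$$
Since $K$ is of order $(T/d)^{1/5}$, Theorem 1 follows. ∎

### 3.3 Proof Outline for Theorem 2

In this subsection Assumptions 1–3 hold and prices are set by Algorithm 3. Let
$$A_+=\mathbb E\sum_t(V_t-m_t)_+,\qquad A_-=\mathbb E\sum_t(m_t-V_t)_+,\qquad c=\frac{\kappa^2}{32C}.$$
The upper envelopes control forecasts that are too high.

**Proposition 2.** $A_-\lesssim T^{3/5}+\min\{\sqrt{dT},T^{3/4}\}\log(dT)$.

Forecasts that are too low correct themselves. Consider a price designed for customers whose optimal revenue is $m_t$. When $V_t>m_t$, it earns $m_t$ plus a fixed fraction of the difference.

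**Proposition 3.** *There are a constant $B\lesssim1$ and nonrandom prices $p_J\in\mathcal P$, one for each bin, such that*
$$cA_+\le BA_-+\mathbb E\sum_t\big(f_t(p_{J_t})-m_t\big)+O(T^{3/5}\log T).$$

The learners in the bins collect most of this surplus, at a cost that does not involve $d$.

**Proposition 4.** *For these prices,*
$$\mathbb E\sum_t\big(f_t(p_{J_t})-f_t(p_t)\big)\le\frac c4\big(\mathbb E(R_T)+A_++A_-\big)+O(T^{3/5}\log^2T).$$

**Combination.** By Lemma 2(i), the realized surplus satisfies $\mathbb E\sum_t(f_t(p_t)-m_t)\le4\sqrt T$, and $\mathbb E(R_T)\le A_++4\sqrt T$. Propositions 3 and 4 then give
$$cA_+\le\frac c2A_++(B+1)A_-+O(T^{3/5}\log^2T).$$
Hence $\mathbb E(R_T)\lesssim A_-+T^{3/5}\log^2T$, and Proposition 2 yields Theorem 2. ∎

## 4 Conclusion

Under the assumptions of Luo, Sun and Liu (2021), the minimax regret exponent in fixed dimension is $3/5$. Regularity at the optimal prices thus gives the same exponent as twice smooth noise. When the optimal revenue is bounded away from zero, we have also determined the dependence on the dimension. Two questions remain. One is whether the factor $d^{2/5}$ can be removed without Assumption 3. The other is whether these rates can be attained in time polynomial in both $d$ and $T$.

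# Appendix

## A Technical Proofs

### Proof of Lemma 1

For the first term in the minimum, use the maps $x_t\mapsto x_t^\top\theta$ with $\theta$ in an $\eta$-net of the $\ell_1$ ball.

For the second, we turn the exponentiated gradient method (Kivinen and Warmuth, 1997) into a family of experts, following Ben-David, Pál and Shalev-Shwartz (2009). Let $\bar x_t=(x_t,-x_t)$. There is a probability vector $\pi^*\in\mathbb R^{2d}$ with $q_t=W\langle\pi^*,\bar x_t\rangle$ for all $t$. Start from the uniform vector $\pi$.

In period $t$, output $W\langle\pi,\bar x_t\rangle$ if it is within $\eta$ of $q_t$. Otherwise make a *correction*. Output $q_t$ rounded toward zero to $\eta\mathbb Z$, let $\sigma$ be the sign of $q_t-W\langle\pi,\bar x_t\rangle$, multiply each $\pi_j$ by $\exp(\sigma\eta\bar x_{tj}/W)$, and normalize.

By Hoeffding's lemma, a correction changes $\mathrm{KL}(\pi^*\|\pi)$ by at most
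$$-\frac{\sigma\eta}{W}\langle\pi^*-\pi,\bar x_t\rangle+\frac{\eta^2}{2W^2}\le-\frac{\eta^2}{2W^2}.$$
So there are at most $n=2W^2\eta^{-2}\log(2d)$ corrections. The outputs are determined by the covariates and by the list of times, signs and values of the corrections. Let $\mathcal H$ have one member for each such list. There are at most $(1+2T(2W/\eta+1))^n$ lists. ∎

### Proof of Lemma 2

The choice of $m=m_t(p_t)$ ensures $\bar b(m)(Z-m)\le0$ for every $Z\in[0,1]$. So the total wealth never increases, and it is at most $1$. Stakes lie in $[-1/2,1/2]$, so every wealth stays positive.

We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. A bettor with initial wealth $w_0$ and stakes $b_t$ therefore satisfies, on every path,
$$\sum_t\big[b_t(Z_t-m_t(p_t))-b_t^2(Z_t-m_t(p_t))^2\big]\le\log(1/w_0).$$
In all three parts $b_t$ is determined by $\mathcal F_t$ and $p_t$. Let $D$ be the conditional expectation of the $t$-th summand given these, and drop the arguments $t$ and $p_t$.

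(i) For $b=\pm1/(2\sqrt T)$ we have $D\ge b(f-m)-1/(4T)$. This gives the bound $(2\log4+\tfrac12)\sqrt T\le4\sqrt T$.

(ii) The stake is zero unless $m<\ell\le f$. In that case $0<b\le1/4$, and the conditional mean of $(Z-m)^2$ is at most $f+m\le(f-m)+2\ell$. Hence
$$D\ge b\big[(1-b)(f-m)-2b\ell\big]\ge\frac{b(\ell-m)}4=\frac{(\ell-m)^2}{16\ell}\ge\frac{(\ell-m)^2}{16V_t}.$$

(iii) Since $f\le u$, we have $D\ge\frac12(m-u)_+^2-\frac14(m-u)_+^2$.

Summing over $t$ and taking expectations proves each part. ∎

### Proof of Lemma 3

Write $p'=p^*(q')$, $s'=s^*(q')$, $\tilde p=\tilde p(q')$ and $\zeta=\xi_++2h$. Then $2C\zeta^2\le4C\xi_+^2+16C\epsilon$.

Assumption 2 at $p=0$ gives $V(q')\le Cp'^2$, and hence $s'\le Cp'$. If $p'\le\zeta$, then $V(q')+s'\xi_+\le2C\zeta^2$. The claimed lower bound is then at most zero, so it holds.

If $p'>\zeta$, then $\tilde p\in(p'-2h,p'-h]$, so $\tilde p-\xi\in(p'-\zeta,p']\subset[0,1]$. Now
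$$f_{q'+\xi}(\tilde p)=f_{q'}(\tilde p-\xi)+\xi\,S(\tilde p-\xi-q').$$
The first term is at least $V(q')-C\zeta^2$ by Assumption 2. The value of $S$ lies in $[s',1]$, so the second term is at least $s'\xi_+-\xi_-$. ∎

### Proof of Lemma 4

If $\gamma\ge V(q)$, the claim follows from $|p-p^*(q)|\le1$. Otherwise decrease $s$ until $ps=V(q)-\gamma$. The other two hypotheses still hold, because their right sides are nonnegative. They now give
$$\frac{V(q)-V(q^-)}{q-q^-}-\frac{2\gamma}a\le s\le\frac{V(q^+)-V(q)}{q^+-q}+\frac{2\gamma}a.$$
The two difference quotients enclose $s^*(q)$ and differ by at most $\nu([q^-,q^+])$. Thus $|s-s^*(q)|\le\nu([q^-,q^+])+2\gamma/a$. Finally,
$$V(q)|p-p^*(q)|\le s^*(q)|p-p^*(q)|=|ps^*(q)-V(q)|\le|s^*(q)-s|+\gamma.\qquad∎$$

### Proof of Proposition 1

A *cell* is an interval $I=[ja,(j+1)a)$ that meets $\mathcal Q$, with $j\in\mathbb Z$ and $a\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$. Let $3I$ be the closed concentric interval of length $3a$. Put
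$$\mu_I=a+\nu(3I),\qquad C_1=41C.$$
Fix $\theta\in\Theta$ with $\|\theta-\theta_0\|_1\le\epsilon$. Then $\hat q_t=x_t^\top\theta$ satisfies $|\hat q_t-q_t|\le\epsilon$.

**Step 1: a lower envelope for each cell.** We construct $p_I\in\mathcal P$ and $\ell^I\in\mathcal L$ such that $\ell^I_t\le f_t$ for all $t$, and
$$\ell_t^I(p_I)\ge V_t-C_1(a\mu_I+\epsilon)\qquad\text{whenever }q_t\in I. \tag{5}$$

Choose $q'\in\mathcal Q\cap I$ with $q'\le\inf(\mathcal Q\cap I)+\epsilon$. Put
$$p_I=\tilde p(q'),\qquad g(q)=V(q')+s^*(q')(q-q'),\qquad e=36C(a^2+\epsilon).$$
Since $4\epsilon\le h$, Lemma 3 gives $f_q(p_I)\ge g(q)-e$ for all $q\in[q'-4\epsilon,q'+3a]$.

In (2), take $p_0=p_I$, $\tau_1\in\mathcal Z\cap(q'-3\epsilon,q'-2\epsilon]$ and $\tau_2=(j+1)a+\epsilon$. With $\lfloor\cdot\rfloor_\epsilon$ denoting rounding down to $\epsilon\mathbb Z$, take
$$\beta=\lfloor s^*(q')\rfloor_\epsilon,\qquad\alpha=\max\{-2,\ \lfloor g(\tau_1)-e-\epsilon\rfloor_\epsilon\}.$$

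Suppose that $\hat q_t\in[\tau_1,\tau_2]$. Then $q_t\in[q'-4\epsilon,q'+3a]$ and $0\le\hat q_t-\tau_1\le2$. Consider the affine value $\alpha+\beta(\hat q_t-\tau_1)$. If $\alpha=-2$, it is at most zero. Otherwise it is at most $g(\hat q_t)-e-\epsilon\le g(q_t)-e\le f_t(p_I)$. So $\ell^I_t\le f_t$. In both cases the affine value is at least $g(q_t)-e-5\epsilon$.

If $q_t\in I$, then $\hat q_t\in[\tau_1,\tau_2]$, and convexity gives
$$V_t-g(q_t)\le(s^*(q_t)-s^*(q'))(q_t-q')\le a\,\nu(3I).$$
This proves (5).

**Step 2: an upper envelope for each cell.** We construct $u^I\in\mathcal U$ such that $u_t^I\ge f_t$ for all $t$, and
$$V_t\cdot\#\{p\in\mathcal P:u_t^I(p)\ge V_t-\gamma\}\le1+2K(\mu_I+3\gamma/a)\qquad\text{whenever }q_t\in I,\ \gamma\ge3\epsilon. \tag{6}$$

Write $3I=[q^-,q^+]$. Both endpoints are within $2$ of $q'$, so $V(q^\pm)\le3$. In (3), take $\tau^\pm=q^\pm-\epsilon$ and $\alpha^\pm\in\mathcal Z\cap(V(q^\pm),V(q^\pm)+\epsilon]$. Then
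$$0\le(p+q^\pm-q_t)-(p+\tau^\pm-\hat q_t)\le2\epsilon.$$
The left inequality and (1) give $u_t^I\ge f_t$. By the right inequality, the minimum $s$ in (3) satisfies $(p+q^\pm-q_t)s\le V(q^\pm)+3\epsilon$. Lemma 4 shows that every price counted in (6) has $V_t|p-p^*(q_t)|\le\mu_I+3\gamma/a$. Counting grid points gives (6).

**Step 3: one period.** Fix $t$ with $\Delta:=V_t-M_t\ge6C_1\epsilon$. Let $I$ be the longest cell that contains $q_t$ and satisfies $3C_1a\mu_I\le\Delta$. The cell of length $\epsilon$ qualifies, since $\mu_I\le2$, and the cell of length $1$ does not.

So $I$ has a parent $I'$ of length $2a$, and $6C_1a\mu_{I'}>\Delta$. Put $\omega_I=K\mu_{I'}$. Since $\mu_{I'}^2\ge2a\mu_{I'}>2\epsilon$, we have $\omega_I\ge1$.

We have $V_t-m_t(p_I)\in[\Delta,1]$. Let $\delta$ be the smallest layer that is at least this number. Then $\delta\ge\Delta$ and $p_I\in N_t(\delta)$. By (5), $\ell_t^I(p_I)\ge V_t-\Delta/2$, so
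$$\ell^I_t(p_I)-m_t(p_I)\ge\tfrac12(V_t-m_t(p_I))\ge\delta/4.$$
Let $G=\{p\in\mathcal P:u^I_t(p)\ge V_t-3\delta\}$. Using (6), $\mu_I\le\mu_{I'}$ and $1/a<6C_1\mu_{I'}/\Delta$, we get
$$V_t|G|\le3\omega_I+108C_1\omega_I\delta/\Delta\le111C_1\omega_I\delta/\Delta.$$

For every cell $I$ define
$$X_t^I=(m_t(p_t)-u^I_t(p_t))_+^2+\frac{(\ell_t^I(p_t)-m_t(p_t))_+^2}{V_t}.$$
The layer $\delta$ is drawn with probability at least $\epsilon/(2\delta)$. There are two cases for the cell chosen above.

- If $|N_t(\delta)|\ge2|G|$, at least half of $N_t(\delta)$ lies outside $G$. Those prices have $m_t(p)\ge V_t-2\delta>u_t^I(p)+\delta$. Hence $\mathbb E_tX_t^I\ge\epsilon\delta/4\ge\epsilon\Delta/4$.
- Otherwise $p_I$ is posted with probability at least $\epsilon/(4\delta|G|)$. Hence
$$\mathbb E_tX_t^I\ge\frac{\epsilon\delta}{64V_t|G|}\ge\frac{\epsilon\Delta}{64\cdot111\,C_1\omega_I}.$$

**Step 4: summation.** Step 3 shows that in every period
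$$V_t-M_t\lesssim\epsilon+\epsilon^{-1}\sum_I\omega_I\,\mathbb E_tX_t^I,$$
where the sum runs over all cells of length at most $1/2$. By Lemma 2, $\mathbb E\sum_tX_t^I\lesssim d\log K$ for each cell.

The cells of any one length have total length at most $2W+2$, and each point lies in at most four of their triples. So their values $\mu_I$ sum to at most $2W+6$. Each parent has at most two children and there are $O(\log K)$ lengths, so $\sum_I\omega_I\lesssim K\log K$. The proposition follows from $\epsilon^{-1}=K^2$. ∎

### Proof of Proposition 2

Take $(\hat q_t)$ from Lemma 1, and take $g\in\mathcal G$ within $\epsilon$ of $V$ on $[-W,W]$. Since $V$ is $1$-Lipschitz, the sequence (4) satisfies $V_t\le u_t\le V_t+2\epsilon+2\eta$. Lemma 2(iii) and the Cauchy–Schwarz inequality give
$$A_-\le2(\epsilon+\eta)T+2\sqrt{T\log(4|\mathcal U|)}\lesssim T^{3/5}+\eta T+\sqrt{T\log|\mathcal H|}.$$
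If $d\le\sqrt T$, the last two terms are $O(\sqrt{dT\log T})$. Otherwise they are $O\big(T^{3/4}\sqrt{\log(2d)\log T}\big)$. ∎

### Proof of Proposition 3

Both $S$ and $V$ are continuous, and $p^*(q)\in[\kappa,1]$. Taking subsequential limits of optimal prices extends all assumptions to the closure of $\mathcal Q$. We may therefore assume that $\mathcal Q$ is compact. Since $s^*\ge\kappa$,
$$\kappa(q-q')\le V(q)-V(q')\le q-q'\qquad\text{for }q'\le q\text{ in }\mathcal Q.$$

**Step 1: pricing for the wrong customer.** For $q,q'\in\mathcal Q$, put $r=V(q)$, $r'=V(q')$ and $y=f_q(\tilde p(q'))+16C\epsilon$. We claim that
$$y\ge r-(L/\kappa)(r'-r)\qquad\text{if }r\le r', \tag{7}$$
$$y\ge r'+2c(r-r')\qquad\text{if }r\ge r', \tag{8}$$
$$y\ge r-(q-q')\,\nu([q',q])-4C(q-q')^2\qquad\text{if }r\ge r'. \tag{9}$$

Inequality (7) follows from Lemma 3 with $\xi=0$ and Assumption 1.

For (8), let $\xi=\kappa(r-r')/(8C)$, so that $\xi\le q-q'$ and $4C\xi\le\kappa/2$. The revenue $f_q(p)$ is nondecreasing in $q$, so Lemma 3 gives $y\ge r'+\kappa\xi/2$. This is (8).

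Inequality (9) follows from Lemma 3 with $\xi=q-q'$ and the bound $r-r'\le s^*(q)(q-q')$.

**Step 2: the price of a bin.** Put $\Gamma=4/c$ and $B=1+L(\Gamma+1)/\kappa$. For a bin $J$ with left endpoint $l$ and length $a$, define
$$\lambda_J=a+\nu\big(\{q\in\mathbb R:l-2a\le V(q)\le l+\Gamma a\}\big).$$
A bin other than $[0,1]$ is used only after its parent is full, so only bins with $a\ge1/T$ are used. At each length, a point $q$ is counted for at most $\Gamma+3$ bins. Hence
$$\sum_{J:\,a\ge1/T}\lambda_J\lesssim\log T. \tag{10}$$

The set $V(\mathcal Q)$ may have gaps, so we select a reference point by the asymmetric distance $\rho(r)=\max\{r-l,\Gamma(l-r)\}$. Let $r'=V(q')$ minimize $\rho$ over $V(\mathcal Q)$, with $q'\in\mathcal Q$, and set $p_J=\tilde p(q')$. We show that for all $q\in\mathcal Q$ and $m\in J$,
$$y-m\ge c(r-m)_+-B(m-r)_+-O(a\lambda_J). \tag{11}$$
Note that $r-m\ge c(r-m)_+-B(m-r)_+$. Also, $\rho$ is strictly decreasing to the left of $l$ and strictly increasing to its right.

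*Case $r=r'$.* Here $y\ge r$ by (7), which suffices.

*Case $r<r'$.* Minimality of $r'$ forces $r<l$ and $r'-l\le\Gamma(l-r)$. So $r'-r\le(\Gamma+1)(m-r)$, and (7) gives $y-m\ge-B(m-r)$.

*Case $r>r'$.* Minimality forces $r>l$ and $\Gamma(l-r')\le r-l$. There are two subcases.

- If $r-l\ge\Gamma a$, then $m-r'\le2(r-l)/\Gamma$ and $r-m\ge(r-l)/2$. Thus $m-r'\le c(r-m)$, and (8) gives
$$y-m\ge2c(r-m)-(1-2c)(m-r')\ge c(r-m).$$
- If $r-l<\Gamma a$, then $r$ and $r'$ both lie in $[l-a,l+\Gamma a]$. Thus $q-q'\le(\Gamma+1)a/\kappa$ and $\nu([q',q])\le\lambda_J$. By (9), $y\ge r-O(a\lambda_J)$.

This proves (11).

**Step 3: summation.** Apply (11) with $q=q_t$, $m=m_t$ and $J=J_t$. A bin receives at most $K^3/a$ periods. By (10), the error terms, including $16C\epsilon$ per period, total $O(K^3\log T+\epsilon T)=O(T^{3/5}\log T)$. ∎

### Proof of Proposition 4

**Step 1: the Tsallis-INF bound.** We give the standard argument pathwise, because bins are visited at random times. Fix a bin and index its periods by $n=1,\dots,N$. Let $\hat e_n$ be the vector added in step 3 of Algorithm 3, and let $\hat L_n=\hat e_1+\dots+\hat e_n$. Put
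$$\Psi(P)=2\sum_p\sqrt{P(p)},\qquad\Phi_n=\min_P\big\{\langle P,\hat L_n\rangle-\sqrt n\,\Psi(P)\big\},\qquad\Phi_0=0.$$

The minimizer $P_n$ of $H_n(P)=\langle P,\hat L_{n-1}\rangle-\sqrt n\,\Psi(P)$ has positive coordinates. So, with $\xi_p=\sqrt{P_n(p)}-\sqrt{P(p)}$,
$$H_n(P)=H_n(P_n)+\sqrt n\sum_p\frac{\xi_p^2}{\sqrt{P_n(p)}}.$$
We also have $H_n(P_n)\ge\Phi_{n-1}-\Psi(P_n)/\sqrt n$ and $P_n(p)-P(p)\le2\xi_p\sqrt{P_n(p)}$. Add $\langle P,\hat e_n\rangle$ to the display and minimize over each $\xi_p$. This gives
$$\Phi_n\ge\Phi_{n-1}+\langle P_n,\hat e_n\rangle-\frac1{\sqrt n}\Big(\Psi(P_n)+\sum_pP_n(p)^{3/2}\hat e_n(p)^2\Big).$$

Sum over $n$, use $\Phi_N\le\hat L_N(p_J)$, and then sum over bins. In calendar time, $J_t$, $n_t$ and $P_t$ are $\mathcal F_t$-measurable, $\mathbb E_t\hat e_t(p)=1-f_t(p)$, and $\mathbb E_t\hat e_t(p)^2\le1/P_t(p)$. Hence
$$\mathbb E\sum_t\big(f_t(p_{J_t})-f_t(p_t)\big)\le3\,\mathbb E\sum_t\sum_p\sqrt{P_t(p)/n_t}. \tag{12}$$

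**Step 2: self-bounding.** Let $g_t(p)=V_t-f_t(p)+|V_t-m_t|+\epsilon$. By the inequality of arithmetic and geometric means,
$$3\sqrt{P_t(p)/n_t}\le\frac c4P_t(p)g_t(p)+\frac9{c\,n_tg_t(p)}.$$
In (12), the first terms contribute $\frac c4(\mathbb E(R_T)+A_++A_-+\epsilon T)$. For the second terms, we claim that if $J=J_t$ has length $a$, then
$$\sum_{p\in\mathcal P}\frac1{g_t(p)}\lesssim K^3\lambda_J+\frac Ka\log K. \tag{13}$$

This is immediate if $|V_t-m_t|>a$. Otherwise $V$ maps $[q_t-a,q_t+a]$ into $[l-2a,l+3a]$, so this interval has $\nu$-mass at most $\lambda_J$. By (1), Lemma 4 applies with $q^\pm=q_t\pm a$, $s=S(p-q_t)$ and $\gamma=V_t-f_t(p)$. It gives
$$\kappa|p-p^*(q_t)|\le\lambda_J+3g_t(p)/a.$$

At most $3+4K\lambda_J/\kappa$ grid prices lie within $h+2\lambda_J/\kappa$ of $p^*(q_t)$, and each contributes at most $K^2$ to the sum. The other prices have $g_t(p)\ge a\kappa|p-p^*(q_t)|/6$, so together they contribute $O((K/a)\log K)$. Since $K^2\le K^3a+K/a$ and $a\le\lambda_J$, we obtain (13).

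**Step 3: summation over bins.** Within each bin, $\sum1/n_t\le1+\log T$. The parent of a used bin of length $a<1$ has received $K^3/(2a)$ periods, and each parent has two children. Each period is assigned to one bin, so
$$\sum_{J\text{ used}}\frac K{a_J}\le K+4\epsilon T.$$
Together with (10) and (13), this bounds the second terms by $O((K^3+\epsilon T)\log^2T)=O(T^{3/5}\log^2T)$. ∎

### Proof of Theorem 3

Let $\psi$ be the convolution of $w\mapsto\max\{1,8w\}$ with a smooth even probability density supported in $[-1/16,1/16]$. By Jensen's inequality, $\psi(w)\ge\max\{1,8w\}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,3/4]$ and to $0$ on $[7/8,\infty)$.

Then $S_0=\chi/\psi$ is the smooth survival function of a law on $[1/16,7/8]$. It satisfies $wS_0(w)\le1/8$ everywhere, with equality on $[1/4,3/4]$. Below, $c_0>0$ is a sufficiently small absolute constant.

Every instance we use has $|q|\le1/16$ on $\mathcal Q$. Its survival function equals $S_0$ outside $(1/4,3/4)$, and its first two derivatives are bounded by absolute constants. Optimal prices are therefore interior, and Taylor's theorem gives Assumptions 1 and 2. The price $q+1/4$ shows that Assumption 3 holds with $\kappa=1/16$.

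**The term $T^{3/5}$.** Take $\theta_0=0$, a constant covariate, and $k=\max\{4,\lceil T^{1/5}\rceil\}$. Cut $[1/4,3/4]$ into $k$ equal intervals with midpoints $w_j$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. Put
$$S_j(w)=S_0(w)+c_0k^{-2}\varphi(4k(w-w_j)).$$
On $[1/4,3/4]$ we have $S_0'\le-2/9$. So $S_j$ is nonincreasing, and it takes values in $[1/6,1/2]$ there. Under $S_j$, each price outside interval $j$ loses at least $c_0k^{-2}/4$.

Let $N_j$ count the prices posted in interval $j$. Choose $j$ such that $\mathbb EN_j\le T/k$ under $S_0$. By the chain rule, the Kullback–Leibler divergence between the laws of the history under $S_0$ and $S_j$ is at most $8c_0^2T/k^5\le1/8$. Pinsker's inequality gives $\mathbb EN_j\le T/2$ under $S_j$. The regret under $S_j$ is thus at least $c_0T/(8k^2)\gtrsim T^{3/5}$.

**The term $\min\{\sqrt{dT},T^{3/4}\}$.** We use Assouad's method with the noise $S_0$. Let $n$ be the largest power of two that is at most $\min\{d,\sqrt T\}$, and let $\Delta=c_0\sqrt{n/T}$. The covariates cycle through the rows $a_1,\dots,a_n$ of an $n\times n$ Hadamard matrix, padded with zeros.

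For $\sigma\in\{\pm1\}^n$, put $\theta_\sigma=(\Delta/n)\sum_i\sigma_ia_i$. Then $a_i^\top\theta_\sigma=\sigma_i\Delta$ and $\|\theta_\sigma\|_1\le\sqrt n\,\|\theta_\sigma\|_2=\sqrt n\,\Delta\le1$.

The prices $1/4+\Delta$ and $3/4-\Delta$ show that $V(\Delta)\ge\frac18+\frac\Delta2$ and $V(-\Delta)\ge\frac18-\frac\Delta6$. On the other hand, every $p\in[0,1]$ has
$$f_\Delta(p)+f_{-\Delta}(p)\le2pS_0(p)+O(\Delta^2)\le\tfrac14+O(\Delta^2).$$
So the regrets of any one price at $q=\Delta$ and at $q=-\Delta$ sum to at least $\Delta/4$.

A nonnegative function $g$ on $\mathbb R$ with bounded second derivative satisfies $(g')^2\le2\|g''\|_\infty g$. Hence $\sqrt{S_0}$ and $\sqrt{1-S_0}$ are Lipschitz. At any price, the response laws for $q=\pm\Delta$ therefore have Hellinger affinity $1-O(\Delta^2)$.

Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. The covariate $a_i$ appears at most $2T/n$ times. Integrating out the periods in reverse order shows that the two laws of the history have affinity at least
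$$(1-O(\Delta^2))^{2T/n}\ge1-O(c_0^2).$$
Their total variation distance is then at most $1/2$. In each period with covariate $a_i$, the expected regrets under $\sigma$ and $\sigma'$ thus sum to at least $\Delta/8$. Averaging over $\sigma$ gives regret at least $T\Delta/16\gtrsim\min\{\sqrt{dT},T^{3/4}\}$.

The larger of the two lower bounds is at least half of their sum. ∎
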